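# Automatic Debiased Machine Learning for Convex Nested Functionals of Growing Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chernozhukov, Newey, Singh and Syrgkanis debias a chain of $M$ nested regressions with a chain of Riesz representers. Their bias formula and inference guarantee concern linear functionals, and their error bounds grow exponentially with $M$. We treat monotone convex nested functionals, differentiable or not, and let $M$ grow with the sample size $n$. The class contains dynamic treatment effects, values of logit dynamic choice problems, and values of optimal dynamic regimes. We prove a converse to Neyman orthogonality and turn it into a single loss for all the nuisances. For curvature $L$, bounded representers, and any candidate class of log-cardinality $d$ that contains the truth, the debiased estimator has remainder $O(LM^2d/n)$. For Markov data the remainder is $O(LMd/n)$. The candidate class need not be convex or closed under the recursion. The resulting estimation rates are minimax optimal up to constants. Without monotonicity, exponential dependence on $M$ is unavoidable in a second-order bound. Without convexity, uniform consistency fails.

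## 1 Introduction

Debiased machine learning gives root-$n$ confidence intervals for a scalar summary of regressions that are themselves estimated slowly. Chernozhukov, Newey, Singh and Syrgkanis [6] made the method automatic for estimands defined by a chain of regressions,

$$\theta=\mathbb E[m_1(Z;f_1^*)],\qquad f_t^*(X_t)=\mathbb E[m_{t+1}(Z;f_{t+1}^*)\mid X_t],\quad 1\le t\le M,\tag{1}$$

where $m_{M+1}:=Y$. Their main theorem (Theorem 2 of the June 2023 version, whose numbering we use) builds a Neyman orthogonal moment from recursive Riesz representers. For linear $m_t$, it expresses the bias as a sum of products of nuisance errors. For differentiable nonlinear $m_t$, their Theorem 6 gives orthogonality alone.

These results are designed for a fixed depth. Each representer is fitted from its predecessor, and its error bound contains a constant multiple of the predecessor's error. The resulting bound on the bias is exponential in $M$, and the July 2026 revision of [6] leaves a growing number of periods open. Work on multiply robust estimation [1, 13, 16] and on inference for optimal regimes [4, 14] also fixes the number of periods.

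Long horizons have been studied in reinforcement learning. Evaluating a fixed policy is a linear case of (1), for which [11] proves efficiency under assumed nuisance rates. Uehara et al. [18] obtain second-order remainders under completeness conditions, which require the function classes to contain images of Bellman operators. When the classes merely contain the truth, their bound is of first order. Van der Laan and Kallus [20, 21] remove completeness for convex classes, and prove local convergence for the soft Bellman equation [22]. For optimal and soft-optimal policies, [3, 19, 24] give global guarantees without completeness. Their errors are of order $\sqrt{d/n}$ or larger, which does not support root-$n$ inference when $d$ grows. We know of no earlier second-order guarantee for nonlinear nested functionals that is polynomial in depth and holds for arbitrary classes containing the truth.

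Our starting point is that orthogonality can also be used to find the nuisances. At the truth, the derivative of the debiased moment has mean zero in every direction. We show conversely that two nuisance pairs must be close if both are nearly orthogonal along five directions computed from the two pairs. The proof telescopes over periods, so errors are never multiplied from one period to the next.

We therefore select the most nearly orthogonal candidate and insert it into the moment of [6]. Put $\Lambda=M$ in general and $\Lambda=1$ for Markov data. For correctly specified classes and bounded representers, the estimator attains the minimax rate

$$\min\left\{1,\ \sqrt{\frac{M\Lambda}{n}}+\min\left(\frac{LM\Lambda d}{n},\ \sqrt{\frac{M\Lambda d}{n}}\right)\right\},\tag{2}$$

without being told $L$ or $\Lambda$. Approximation errors enter at second order.

Several ingredients have precedents. The identity (6) below adapts the uniqueness argument of Lasry and Lions [12]. Inequality (7) builds on the stability of Bellman regression under occupancy weights [17, 20], and (8) builds on the contraction of divergences by the adjoint recursion [21]. The loss has the penalized adversarial form of [5, 8, 18]. The new step is to close these three relations against one another for nonlinear maps, using only directions generated by the candidates.

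## 2 Convex Nested Functionals

We observe independent copies of $Z$. Each $X_t\in\mathcal X_t$ is a function of $Z$, and the maps $m_t$ are known. All maps and kernels are measurable. We write $\mu[g]=\int g\,d\mu$ and set $0/0=0$. The letters $C,c$ denote positive universal constants.

**ASSUMPTION 1 (Monotone Convexity).** For each $t\le M$, each $z$ and each $f:\mathcal X_t\to[0,1]$, there is a known nonnegative measure $\pi_t(z;f)$ on $\mathcal X_t$, of mass at most one, such that
$$m_t(z;f')\ge m_t(z;f)+\pi_t(z;f)[f'-f]\qquad\text{for all }f':\mathcal X_t\to[0,1].$$

Thus $\pi_t$ is a subgradient. For differentiable $m_t$, the quantity $\pi_t[g]$ is the directional derivative used in [6]. If $X_t=(S_t,T_t)$ consists of a state and a treatment, then $f(S_t,\tau_t)$, $\max_\tau f(S_t,\tau)$ and log-sum-exp all qualify. Concave maps are handled by replacing $f$ with $1-f$.

**ASSUMPTION 2 (Bounded Representers).** The functions in (1) satisfy $0\le f_t^*\le1$, and $|m_t(Z;f)|\le2$ for all $t\le M+1$ and all $[0,1]$-valued $f$. For some $B\ge1$ there are functions $a_t^*:\mathcal X_t\to[0,B]$ such that, with $a_0^*=1$,
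$$\mathbb E[a_t^*(X_t)g(X_t)]=\mathbb E\big[a_{t-1}^*(X_{t-1})\,\pi_t(Z;f_t^*)[g]\big]\qquad\text{for all bounded }g.\tag{3}$$

These are the recursive Riesz representers of [6]. For an optimal regime, the assumption requires the data to cover that regime only. Our bounds on the estimation error are linear in $B$. With full histories as states, $B$ can itself be exponential in $M$.

Call the problem *Markov* if $X_t=(S_t,T_t)$ and, for each $t\le M$:

- $m_t$ and $\pi_t$ depend on $Z$ only through $S_t$, and $\pi_t$ is concentrated on pairs $(S_t,\tau)$;
- given $S_t$, the past $(X_1,\dots,X_{t-1})$ is independent of $(T_t,X_{t+1},\dots,X_M,Y)$.

We set $\Lambda=1$ for Markov problems and $\Lambda=M$ otherwise.

Distances between weights will be measured by triangular discrimination. For $x,y\ge0$, let $\Delta(x,y)=(x-y)^2/(x+y)$. For finite nonnegative measures with densities $p,q$, let $\Delta(\mu,\mu')=\int\Delta(p,q)$. For measures of mass at most one, let
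$$D(\pi,\pi')=\Delta(\pi,\pi')+\Delta(1-\pi[1],\,1-\pi'[1]).$$

**Lemma 1.** *For bounded $g$ and $x,y\ge0$:*

*(a) $2(\mu-\mu')[g]-(\mu+\mu')[g^2]\le\Delta(\mu,\mu')$, and $\{(\mu-\mu')[g]\}^2\le\Delta(\mu,\mu')\,(\mu+\mu')[g^2]$.*

*(b) $\mu[g^2]\le3\mu'[g^2]+\|g\|_\infty^2\,\Delta(\mu,\mu')$.*

*(c) $\Delta(x\pi,y\pi')\le\Delta(x,y)+4\min(x,y)\,D(\pi,\pi')$.*

**Proof.** Part (a) follows by completing the square and by Cauchy–Schwarz. For (b), the inequality $2|p-q|\le p+q+\Delta(p,q)$ gives $p\le3q+\Delta(p,q)$.

For (c), put the missing mass of $\pi$ and $\pi'$ on a common extra point. This can only increase the left side, and it gives probability densities $p,q$ with $\int\Delta(p,q)=D(\pi,\pi')$. The case $xy=0$ is immediate. Otherwise let $\lambda=x/(x+y)$. Then
$$\int\Delta(xp,yq)=x+y-\frac{4xy}{x+y}\int\frac{pq}{\lambda p+(1-\lambda)q},$$
and
$$\frac{pq}{\lambda p+(1-\lambda)q}=(1-\lambda)p+\lambda q-\frac{\lambda(1-\lambda)(p-q)^2}{\lambda p+(1-\lambda)q}.$$
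The last fraction is at most $\Delta(p,q)$, because $\lambda p+(1-\lambda)q\ge\lambda(1-\lambda)(p+q)$. Integrate, and use $x+y-4xy/(x+y)=\Delta(x,y)$ and $xy/(x+y)\le\min(x,y)$. $\square$

## 3 Automated Debiasing and a Converse to Orthogonality

A *pair* $\eta=(a,f)$ consists of functions $a_t:\mathcal X_t\to[0,B]$ and $f_t:\mathcal X_t\to[0,1]$ for $1\le t\le M$. Put $a_0=1$ and
$$w_t=a_t/B,\qquad \pi_t=\pi_t(Z;f_t),\qquad e_t=m_{t+1}(Z;f_{t+1})-f_t(X_t).$$
Primes and superscripts on $\eta$ carry over to these objects. A function with index $t$ is evaluated at $X_t$ unless it is being integrated against a measure. Sums run over $1\le t\le M$.

The debiased moment of [6] is
$$\psi(\eta)=m_1(Z;f_1)+\sum_t a_te_t .$$
Up to constant factors, its derivatives in $a$ and in $f$ along a direction $g=(g_1,\dots,g_M)$ are
$$\mathcal R_\eta(g)=\sum_t g_te_t,\qquad \mathcal A_\eta(g)=\sum_t\big(w_tg_t-w_{t-1}\pi_t[g_t]\big).$$
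Both forms are defined even when $m_t$ is not differentiable.

To compare two pairs $\eta,\eta'$, write
$$u_t=f_t-f_t',\qquad v_t=m_t(Z;f_t)-m_t(Z;f_t'),\qquad s_t=w_t+w_t',\qquad h_t=\frac{w_t-w_t'}{s_t},$$
with $v_{M+1}=0$. Then $e_t-e_t'=v_{t+1}-u_t$. Assumption 1 gives
$$\beta_t:=\pi_t[u_t]-v_t\ge0,\qquad \beta_t':=v_t-\pi_t'[u_t]\ge0.\tag{4}$$
In particular $|v_t|\le1$. We use four nonnegative discrepancies:
$$\Gamma=\sum_t(w_{t-1}\beta_t+w_{t-1}'\beta_t'),\qquad U=\sum_ts_tu_t^2,$$
$$V=\sum_ts_t(v_{t+1}-u_t)^2,\qquad W=\sum_t\Delta(w_t,w_t').$$
Each is at most $CM$, and $W\le M$.

With time weights $\nu_t=1+t/M$ and $\omega_t=2-t/M$, define five directional derivatives at $\eta$:
$$\begin{aligned}
G_1(\eta,\eta')&=\mathcal R_\eta(w_t'-w_t), & G_2(\eta,\eta')&=\mathcal A_\eta(-u_t),\\
G_3(\eta,\eta')&=\mathcal R_\eta(-2\nu_ts_tu_t), & G_4(\eta,\eta')&=\mathcal A_\eta(-\nu_{t-1}u_t^2),\\
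G_5(\eta,\eta')&=\mathcal A_\eta\big(\omega_t(2h_t-h_t^2)\big).
\end{aligned}$$
Here a direction is denoted by its $t$-th component. All five directions are bounded by 8. Let $\bar G_j=G_j(\eta,\eta')+G_j(\eta',\eta)$.

**Theorem 2 (Mixed Bias and Converse Orthogonality).** *Under Assumptions 1–2:*

*(i) $\mathbb E\mathcal R_{\eta^*}(g)=\mathbb E\mathcal A_{\eta^*}(g)=0$ for all bounded $g$. For every $\eta$, taking $\eta'=\eta^*$,*
$$\mathbb E\psi(\eta)-\theta=\sum_t\mathbb E[(a_t-a_t^*)(v_{t+1}-u_t)]+\sum_t\mathbb E[a_{t-1}^*\beta_t'].\tag{5}$$

*(ii) For any two pairs and every value of $Z$,*
$$\bar G_1+\bar G_2=\Gamma,\tag{6}$$
$$\bar G_3+\bar G_4\ge U/M+V-4\Gamma,\tag{7}$$
$$\bar G_5\ge W/M-8\sum_t\min(w_{t-1},w_{t-1}')\,D(\pi_t,\pi_t').\tag{8}$$

**Proof.** (i) The two means vanish by (1) and (3). Since $w_0=w_0'$ and $v_{M+1}=0$,
$$\frac{\psi(\eta)-\psi(\eta')}B=\sum_t(w_t-w_t')e_t'+\sum_t(w_t-w_t')(v_{t+1}-u_t)+\sum_t(w_{t-1}'v_t-w_t'u_t).$$
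The middle sum is $-\bar G_1$. Substituting $v_t=\pi_t'[u_t]+\beta_t'$ in the last sum gives
$$\frac{\psi(\eta)-\psi(\eta')}B=G_1(\eta',\eta)-G_2(\eta',\eta)-\bar G_1+\sum_tw_{t-1}'\beta_t'.\tag{9}$$
Take expectations at $\eta'=\eta^*$, where $\mathbb E\psi(\eta^*)=\theta$.

(ii) Shifting the index of $v$ gives
$$\bar G_1=\sum_t\{(w_{t-1}'-w_{t-1})v_t-(w_t'-w_t)u_t\},$$
while
$$\bar G_2=\sum_t\{(w_t'-w_t)u_t+w_{t-1}\pi_t[u_t]-w_{t-1}'\pi_t'[u_t]\}.$$
Adding the two proves (6).

For (7), let $b_t=w_{t-1}\pi_t[u_t^2]+w_{t-1}'\pi_t'[u_t^2]$. Since $-2u(v-u)=(v-u)^2+u^2-v^2$,
$$\bar G_3\ge V+\sum_t(\nu_ts_tu_t^2-\nu_{t-1}s_{t-1}v_t^2),\qquad \bar G_4=\sum_t\nu_{t-1}(b_t-s_tu_t^2).$$
Both $v_t$ and $\pi_t[u_t]$ lie in $[-1,1]$, and they differ by $\beta_t$. Hence
$$v_t^2\le(\pi_t[u_t])^2+2\beta_t\le\pi_t[u_t^2]+2\beta_t.$$
The same holds with $\pi_t'$ and $\beta_t'$, so
$$s_{t-1}v_t^2\le b_t+2(w_{t-1}\beta_t+w_{t-1}'\beta_t').$$
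Now (7) follows from $\nu_t-\nu_{t-1}=1/M$ and $\nu_t\le2$.

For (8), let $\mu_t=w_{t-1}\pi_t$, $\mu_t'=w_{t-1}'\pi_t'$ and $\Delta_t=\Delta(w_t,w_t')$, so that $\Delta_0=0$. Then
$$\bar G_5=\sum_t\omega_t\big\{\Delta_t-2(\mu_t-\mu_t')[h_t]+(\mu_t+\mu_t')[h_t^2]\big\}.$$
By Lemma 1(a) and (c), the expression in braces is at least
$$\Delta_t-\Delta_{t-1}-4\min(w_{t-1},w_{t-1}')D(\pi_t,\pi_t').$$
Finally, $\omega_t\le2$ and $\sum_t\omega_t(\Delta_t-\Delta_{t-1})=\Delta_M+M^{-1}\sum_{t<M}\Delta_t\ge W/M$. $\square$

**Remark 1 (Robustness).** For linear maps $\beta_t'=0$, and (5) is the mixed bias formula of [6]. For convex maps, the moment is exact when $f=f^*$ and is an upper bound on $\theta$ when $a=a^*$. This is the Lagrangian duality familiar from dynamic programming. It implies that all solutions of (1) satisfying Assumption 2 have the same $\theta$, even if $m_t$ evaluates $f_t$ outside the support of $X_t$.

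## 4 Orthogonality Loss Based Estimation

Let $\mathcal H$ be a finite set of pairs, and let $d=\max(1,\log|\mathcal H|)$. The set may be a product of classes for individual periods, or it may share parameters across periods.

Attach the penalty $\sum_tg_t^2$ to $\mathcal R_\eta(g)$ and the penalty $\sum_tw_tg_t^2$ to $\mathcal A_\eta(g)$. Let $Q_j(\eta,\eta')$ be the penalty attached to $G_j(\eta,\eta')$. With $\mathbb E_n$ the average over $n$ observations, define
$$\mathcal L_n(\eta)=\max_{\eta'\in\mathcal H}\ \max_{j\le5}\ \max_{|\lambda|\le1/M}\ \mathbb E_n\big[\lambda G_j(\eta,\eta')-\lambda^2Q_j(\eta,\eta')\big],\qquad \hat\eta\in\arg\min_{\eta\in\mathcal H}\mathcal L_n(\eta).\tag{10}$$
The loss is nonnegative. It uses only evaluations of $m_t$ and $\pi_t[\cdot]$, so no formula for the representers is needed.

Our bound holds relative to any fixed comparator $\eta^\circ\in\mathcal H$ and any $L\ge1$. With $\tilde f_t=f_t^\circ-f_t^*$, the *approximation error* is $\epsilon^2=\mathbb EA$, where
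$$A=\sum_t\Big\{\tilde f_t^2+(\pi_t^\circ+\pi_t^*)[\tilde f_t^2]+\Delta(w_t^\circ,w_t^*)+D(\pi_t^\circ,\pi_t^*)\Big\}.$$
Call the functional *$L$-smooth* if, for all $t$, $z$ and all pairs,
$$D(\pi_t,\pi_t')\le L\,(\pi_t-\pi_t')[f_t-f_t'].$$
Departures from smoothness are measured by
$$K=\sum_tw_{t-1}^\circ\max_{\eta\in\mathcal H}\Big\{\frac{D(\pi_t,\pi_t^\circ)}L-(\pi_t-\pi_t^\circ)[f_t-f_t^\circ]\Big\}\ge0,$$
which vanishes for $L$-smooth functionals. Set
$$\rho=LM\Big(\frac{\Lambda d}n+\epsilon^2\Big)+\min\{\mathbb EK,\,1/L\}.$$

From now on, $\mathbb E$ integrates over a fresh $Z$ with fitted functions held fixed, and $\mathbf E$ integrates over the sample.

**Theorem 3 (Main Theorem).** *Under Assumptions 1–2, for every $n$, $M$, $\eta^\circ\in\mathcal H$ and $L\ge1$,*
$$\mathbf E\big|\mathbb E\psi(\hat\eta)-\theta\big|\le CB\rho,\qquad \mathbf E\,\mathbb E\big[\{\psi(\hat\eta)-\psi(\eta^*)\}^2\big]\le CB^2n\rho^2 .$$

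The estimator does not depend on $\eta^\circ$ or $L$, so $\rho$ may be minimized over both.

### 4.1 Approximate Orthogonality of the Comparator

**Lemma 4.** *Let $G$ be $\mathcal R_{\eta^\circ}(g)$ or $\mathcal A_{\eta^\circ}(g)$, where $|g_t|\le8$, and let $Q$ be its penalty. Then $|G|,Q\le CM$, and*
$$|\mathbb EG|\le C\big(\epsilon\sqrt{\mathbb EQ}+\epsilon^2\big),\qquad \mathbb EG^2\le C\big(\Lambda\,\mathbb EQ+M\epsilon^2\big).$$

**Proof.** The uniform bounds are immediate. Let $G^*,Q^*$ be the same form and penalty at $\eta^*$, with the same direction. Then $\mathbb EG^*=0$. We first show that
$$\mathbb EG^{*2}\le C\Lambda\,\mathbb EQ^*.\tag{11}$$
We have $|e_t^*|\le3$. By (3), both $w_t^*g_t$ and $w_{t-1}^*\pi_t^*[g_t]$ have second moment at most $\mathbb E[w_t^*g_t^2]$. Cauchy–Schwarz over $t$ gives (11) with $\Lambda=M$.

In the Markov case, the terms $g_te_t^*$ are martingale differences, which proves (11) for $\mathcal R$. For $\mathcal A$ we use a forward–backward decomposition, as in [15]. Applying (3) to $g_t$ times a bounded function of the state shows that
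$$q_t:=\mathbb E[w_t^*g_t\mid S_t]=\mathbb E\big[w_{t-1}^*\pi_t^*[g_t]\mid S_t\big].$$
The terms $w_t^*g_t-q_t$ have mean zero given $(X_1,\dots,X_{t-1},S_t)$, so they are mutually orthogonal. The terms $w_{t-1}^*\pi_t^*[g_t]-q_t$ are functions of $(X_{t-1},S_t)$ with mean zero given $(X_t,\dots,X_M)$, so they too are mutually orthogonal. The difference of the two sums is $G^*$, which proves (11).

It remains to compare $G$ with $G^*$. By (4),
$$\{m_t(Z;f_t^\circ)-m_t(Z;f_t^*)\}^2\le(\pi_t^\circ+\pi_t^*)[\tilde f_t^2],\qquad\text{hence}\qquad\sum_t(e_t^\circ-e_t^*)^2\le2A.\tag{12}$$
For $\mathcal R$, we have $Q^*=Q$ and $(G-G^*)^2\le2AQ$.

For $\mathcal A$, the difference $G-G^*$ is a sum of $2M$ terms $\pm(\mu^\circ-\mu^*)[g_t]$, where $\mu$ is either $w_t\delta_{X_t}$ or $w_{t-1}\pi_t$. By Lemma 1(c), their discriminations add up to at most $4A$. Lemma 1(a) then gives $(G-G^*)^2\le4A\Sigma$, where $\Sigma\le CM$ is the sum of the terms $(\mu^\circ+\mu^*)[g_t^2]$. By Lemma 1(b) and (3),
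$$\mathbb E\Sigma\le8\,\mathbb EQ^*+C\epsilon^2,\qquad \mathbb EQ^*\le3\,\mathbb EQ+C\epsilon^2 .$$

In both cases, $\mathbb E|G-G^*|\le C\epsilon\sqrt{\mathbb EQ+\epsilon^2}$ and $\mathbb E(G-G^*)^2\le CM\epsilon^2$. Combine these bounds with (11) and $\Lambda\le M$. $\square$

### 4.2 Proof of the Main Theorem

**Step 1: Concentration.** For each $\eta\in\mathcal H$, consider the variables $G_j(\eta^\circ,\eta)$ and $Q_j(\eta^\circ,\eta)$, together with $\Gamma,U,V,W,\bar G_1$ for $(\eta,\eta^\circ)$. This family has at most $15|\mathcal H|$ members, all bounded by some $b\le CM$. Let $\xi\ge0$ be the smallest number such that every member $H$ satisfies
$$|\mathbb E_nH-\mathbb EH|\le\sqrt{\xi\,\mathbb EH^2}+b\xi.\tag{13}$$
Bernstein's inequality and a union bound give $\Pr(\xi>2x/n)\le30|\mathcal H|e^{-x}$. Hence $\mathbf E\xi\le Cd/n$. For nonnegative members $\mathbb EH^2\le b\,\mathbb EH$, so
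$$\mathbb EH\le2\,\mathbb E_nH+3b\xi.\tag{14}$$

**Step 2: The comparator has small loss.** Put $y=\Lambda\xi+\epsilon^2$. For $G=G_j(\eta^\circ,\eta)$ and its penalty $Q$, Lemma 4, (13) and (14) give
$$|\mathbb E_nG|\le C\sqrt{y\,\mathbb E_nQ}+CMy.$$
For $|\lambda|\le1/M$, completing the square yields $\lambda\mathbb E_nG-\lambda^2\mathbb E_nQ\le Cy$. Thus $\mathcal L_n(\hat\eta)\le\mathcal L_n(\eta^\circ)\le Cy$.

From here through Step 4, take $(\eta,\eta')=(\hat\eta,\eta^\circ)$, and let $\bar Q_j=Q_j(\eta,\eta')+Q_j(\eta',\eta)$. Adding the two loss bounds gives
$$|\mathbb E_n\bar G_j|\le\lambda\,\mathbb E_n\bar Q_j+Cy/\lambda\qquad\text{for }0<\lambda\le1/M.\tag{15}$$
The definitions of the five directions imply
$$\bar Q_1\le4W,\qquad \bar Q_2=U,\qquad \bar Q_3\le64U,\qquad \bar Q_4\le4U,\qquad \bar Q_5\le36W.$$

**Step 3: Closing the three relations.** A subscript $n$ denotes an empirical mean. Combining (7) with (15) at $\lambda=1/(136M)$ gives
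$$U_n/M+2V_n\le8\Gamma_n+CMy.\tag{16}$$
Since $\beta_t+\beta_t'=(\pi_t-\pi_t')[u_t]$, the sum in (8) is at most $L(\Gamma+K)$. Combining (8) with (15) at $\lambda=1/(72M)$ therefore gives
$$W_n/M\le16L(\Gamma_n+k)+CMy\tag{17}$$
with $k=K_n$. Because $W\le M$, the same inequality holds with $k=1/L$. We take $k=\min(K_n,1/L)$.

Next apply (15) to (6), with $\lambda=1/(256LM)$ for $j=1$ and $\lambda=1/(32M)$ for $j=2$. Using (16) and (17),
$$\Gamma_n\le\frac{W_n}{64LM}+\frac{U_n}{32M}+CLMy\le\frac{\Gamma_n+k}4+\frac{\Gamma_n}4+CLMy.$$
Let $\zeta=LMy+k$, so that $\mathbf E\zeta\le C\rho$. The last display gives $\Gamma_n\le C\zeta$. Substituting into (16) and (17), and then using (14), we obtain
$$(\mathbb E_n+\mathbb E)\Big[\Gamma+V+\frac UM+\frac W{LM}\Big]\le C\zeta.\tag{18}$$

**Step 4: From $\hat\eta$ to $\eta^\circ$.** We show that each of the four terms in (9) has absolute mean at most $C\zeta$ and second moment at most $C\Lambda LM\zeta$.

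The terms $G_1(\eta^\circ,\hat\eta)$ and $G_2(\eta^\circ,\hat\eta)$ have expected penalties at most $CLM\zeta$, by (18). Both claims follow from Lemma 4 and $LM\epsilon^2\le\zeta$.

Cauchy–Schwarz gives $\bar G_1^2\le WV\le MV$, so $\mathbb E\bar G_1^2\le CM\zeta$. Inequality (15) at $\lambda=1/(LM)$, together with (18), gives $|\mathbb E_n\bar G_1|\le C\zeta$. Since $M\xi\le\zeta$, (13) then gives $|\mathbb E\bar G_1|\le C\zeta$.

The last term of (9) lies between $0$ and $\Gamma$. Both claims follow from (18) and $\Gamma\le CM$.

**Step 5: From $\eta^\circ$ to $\eta^*$.** Apply (5) at $\eta=\eta^\circ$. Its first sum is at most $CB\epsilon^2$ in absolute value, by (12) and $(w_t^\circ-w_t^*)^2\le2\Delta(w_t^\circ,w_t^*)$. In the second sum, $0\le\beta_t'\le(\pi_t^\circ-\pi_t^*)[\tilde f_t]$. Lemma 1(a) therefore bounds that sum by $CB\epsilon^2$ as well. Moreover,
$$\psi(\eta^\circ)-\psi(\eta^*)=m_1(Z;f_1^\circ)-m_1(Z;f_1^*)+\sum_t(a_t^\circ-a_t^*)e_t^*+\sum_ta_t^\circ(e_t^\circ-e_t^*),$$
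whose square is at most $CB^2MA$ by (12).

Steps 4 and 5 together give
$$|\mathbb E\psi(\hat\eta)-\theta|\le CB\zeta,\qquad \mathbb E[\{\psi(\hat\eta)-\psi(\eta^*)\}^2]\le CB^2\Lambda LM\zeta.$$
Take expectations over the sample and use $\Lambda LM\le n\rho$. $\square$

**Remark 2 (Scope).** The guarantee is statistical, and we do not claim that (10) can be minimized efficiently. The remainder adds the squared errors of the two nuisance families instead of multiplying their errors. For a short linear chain with very unequal nuisance rates, the product bound of [6] can therefore be smaller. Related obstructions to pure product bounds are known for generalized regressions [10] and at long horizons [9].

## 5 Applications

Throughout this section $X_t=(S_t,T_t)$, with finitely many treatments, and Assumption 2 holds.

### 5.1 Application: Dynamic Treatment Effects

Let $m_t(Z;f)=f(S_t,\tau_t)$. Under the identifying assumptions of [6, Theorem 1], $\theta$ is the mean counterfactual outcome of the sequence $\tau$. The subgradient does not depend on $f$, so we may take $L=1$ and $K=0$. Hence
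$$\rho=M(\Lambda d/n+\epsilon^2).$$
Suppose each period has a class of log-cardinality at most $n\delta^2$, where $n\delta^2\ge1$, and contributes at most $\delta^2$ to $\epsilon^2$. Then $\rho\le2M^3\delta^2$, and $\rho\le2M^2\delta^2$ for Markov data. Iterating Corollary 5 of [6] gives an exponential factor in place of these powers of $M$.

### 5.2 Application: Logit Dynamic Choice

Given rewards $|R_t|\le1$, a discount factor $\gamma\in[0,1]$ and positive reference probabilities $q(\tau)$, let
$$m_t(Z;f)=R_t+\frac\gamma L\log\sum_\tau q(\tau)e^{Lf(S_t,\tau)}.$$
Then $\theta$ is the value of a logit decision maker, whose choices need not be those recorded in the data. The subgradient is $\gamma p$, where $p(\tau)\propto q(\tau)e^{Lf(S_t,\tau)}$. The elementary inequality
$$(x-y)\log(x/y)\ge2\Delta(x,y)\tag{19}$$
gives
$$L(\pi_t-\pi_t')[f_t-f_t']=\gamma\sum_\tau(p-p')\log(p/p')\ge2D(\pi_t,\pi_t').$$
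So the functional is $L$-smooth, and $\rho=LM(\Lambda d/n+\epsilon^2)$.

Infinite classes can be replaced by nets. For any $L$-smooth functional, Lemma 1(a) gives $D(\pi_t^\circ,\pi_t^*)\le L^2(\pi_t^\circ+\pi_t^*)[\tilde f_t^2]$. If a class contains the truth, a sup-norm net of mesh $\delta$ for $(\sqrt w,f)$ therefore has $\epsilon^2\le CML^2\delta^2$. This covers nonconvex classes such as neural networks with bounded weights.

### 5.3 Application: Optimal Dynamic Regimes

Let $m_t(Z;f)=\max_\tau f(S_t,\tau)$, and let $\pi_t$ be the point mass at a maximizer, chosen by a fixed tie-breaking rule. This map is not differentiable at ties. Suppose $\eta^\circ=\eta^*\in\mathcal H$, and let $\mathrm{gap}_t$ be the difference between the two largest values of $f_t^*(S_t,\cdot)$.

Whenever $\pi_t\ne\pi_t^*$, we have $D(\pi_t,\pi_t^*)=2$ and $(\pi_t-\pi_t^*)[f_t-f_t^*]\ge\mathrm{gap}_t$. Hence
$$\mathbb EK\le\frac2L\sum_t\Pr(\mathrm{gap}_t<2/L).$$
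Assume the margin condition $\Pr(\mathrm{gap}_t<x)\le C_0x^\alpha$ for all $x>0$, and suppose $\Lambda d\le n$. Taking $L=\{n/(\Lambda d)\}^{1/(2+\alpha)}$ gives
$$\rho\le(1+2^{1+\alpha}C_0)\,M\,(\Lambda d/n)^{(1+\alpha)/(2+\alpha)}.$$
For every $\alpha>0$, this is $o(n^{-1/2})$ when $M$ and $d$ grow as sufficiently small powers of $n$. The estimator uses no smoothing and does not need to know $\alpha$.

## 6 Lower Bounds

A *problem* consists of known maps $m_t$ and a known class $\mathcal H$. Its *risk* is $\inf_{\hat\theta}\sup_P\mathbf E|\hat\theta-\theta|$ for $n$ observations. The supremum is over laws that satisfy Assumption 2 with $\eta^*\in\mathcal H$. In part (i) below with $\Lambda=1$, it is restricted to Markov laws.

**Theorem 5.** *Let $2\le d\le n$, $L\ge1$ and $\Lambda\in\{1,M\}$. There are problems with $\log|\mathcal H|\le d$ and $B=3$ of each of the following kinds.*

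*(i) Assumption 1 holds, the functional is $L$-smooth, and the risk is at least $c$ times (2).*

*(ii) The maps are linear, each $\pi_t$ is a signed measure of mass one and total variation at most two, and the risk is at least $c\min\{2^Md/n,\sqrt{d/n}\}$.*

*(iii) There is one period, $m_1$ is monotone but not convex, its gradient at each candidate is a probability measure, and the risk is at least $c$.*

**Proof.** Parts (i) and (ii) use a mixture over sparse alternatives, a standard device (see, e.g., [2]). Let $N=\lfloor e^d\rfloor-1$, so that $N\ge e^{d/2}$. Let $J_0,\dots,J_N$ be independent fair signs, of which only $J=(J_1,\dots,J_N)$ is observed.

Under $P_k$, for $0\le k\le N$, the rest $O$ of the observation has conditional mass function $p_{J_k}$. It consists of a fair sign and of $q$ conditionally independent signs. The means of these $q$ signs have magnitude $\mu\le1/2$ and flip with $J_k$. For $k\ge1$,
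$$\frac{dP_k}{dP_0}=1+J_k\phi(O),\qquad \phi=\frac{p_+-p_-}{p_++p_-}.$$
By (19),
$$\mathbb E_{P_0}\phi^2=\tfrac12\Delta(p_+,p_-)\le\tfrac q2\,\mu\log\tfrac{1+\mu}{1-\mu}\le2q\mu^2.$$
Distinct likelihood ratios have inner product one under $P_0$. If $q\mu^2\le d/(4n)$, it follows that
$$\chi^2\Big(\frac1N\sum_{k\ge1}P_k^n\,\Big\|\,P_0^n\Big)\le\frac{(1+2q\mu^2)^n}N\le1.$$
The total variation distance is then at most $1/2$. By Le Cam's two-point inequality, if $\theta(P_k)-\theta(P_0)=\kappa$ for all $k\ge1$, the risk is at least $\kappa/4$. We let $\mathcal H$ consist of the $N+1$ true pairs.

(i) Let the fair sign be $T_1$, and let later treatments be constant. Under $P_k$, the rewards $R_2,\dots,R_{M+1}$ are signs with mean $\mu J_kT_1$.

- For $\Lambda=1$, they are conditionally independent, with $S_1=J$ and $S_t=(J,T_1,R_2,\dots,R_t)$.
- For $\Lambda=M$, they are all equal, with $X_t=(J,T_1)$.

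Thus $q=M/\Lambda$. Set $Y=\frac12+R_{M+1}$ and
$$m_1(Z;f)=\frac1L\log\frac{e^{Lf(J,1)}+e^{Lf(J,-1)}}2,\qquad m_t(Z;f)=R_t+f(X_t)\quad(2\le t\le M).$$
Put $r^2=M\Lambda d/n$ and $\mu=\min(1,r)/(2M)$, so that $q\mu^2\le d/(4n)$. For $k\ge1$,
$$f_t^*=\tfrac12+(M+1-t)\mu J_kT_1,\qquad a_t^*=1+J_kT_1\tanh(LM\mu).$$
Under $P_0$ we have $f_1^*=\frac12$, $|f_t^*-\frac12|\le M\mu$ and $a_t^*=1$. All assumptions hold, and
$$\kappa=L^{-1}\log\cosh(LM\mu)\ge c\min(1,r,Lr^2).$$

For the remaining term of (2), take two laws under which the rewards have constant mean $+\mu$ or $-\mu$, now with $\mu=\min\{1,\sqrt{M\Lambda/n}\}/(4M)$. Then $\theta=\frac12\pm M\mu$. The Kullback–Leibler divergence between the two samples is at most $3nq\mu^2\le3/16$. By Pinsker's inequality the risk is at least $cM\mu$. The harder of the two problems proves (i).

(ii) Let $X_t=(J,s)$ for all $t$, where $s$ is the fair sign. Let the other two signs $s_1,s_2$ have means $\mu J_k$ and $\mu sJ_k$, where $\mu^2=d/(8n)$. Let $M'$ be the largest integer not exceeding $M$ with $2^{M'-1}\mu\le1$. Set $Y=(1+s_2)/2$ and
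$$m_1(Z;f)=f(J,s_1),\qquad m_t(Z;f)=\tfrac32f(J,s)-\tfrac12f(J,-s)\quad(2\le t\le M'),$$
with $m_t(Z;f)=f(J,s)$ for $M'<t\le M$. Each signed step is self-adjoint, preserves functions that are even in $s$, and doubles functions that are odd in $s$. Hence, for $k\ge1$,
$$f_t^*=\tfrac12\big(1+2^{(M'-t)_+}\mu sJ_k\big),\qquad a_t^*=1+2^{\min(t,M')-1}\mu sJ_k.$$
Under $P_0$ we have $f_t^*=\frac12$ and $a_t^*=1$. So $\kappa=2^{M'-2}\mu^2$, which is at least $\frac14\min(2^M\mu^2,\mu)$.

(iii) Let $X_1$ equal 3 with probability $1/(4n)$, and otherwise be uniform on $\{1,2\}$. Let $m_1(Z;f)$ be the median of $f(1),f(2),f(3)$, and let $Y=f_1^*(X_1)$. Take $f_1^*$ to be $(\frac14,\frac34,0)$ or $(\frac14,\frac34,1)$. The gradients are point masses at 1 and at 2, so both representers are at most $8/3$. The targets are $\frac14$ and $\frac34$, while the two samples are within total variation $1/4$. $\square$

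Part (i) is a worst case over $L$-smooth functionals, and its example uses intermediate rewards. Particular functionals, including linear ones, may admit a smaller power of $M$. Part (ii) shows that for the general nested linear functionals of [6], no estimator has a remainder of the form $\mathrm{poly}(M)\,d/n$. Its mechanism resembles the error amplification in [23]. Part (iii) parallels the failure of single-policy coverage in zero-sum games [7].

## 7 Inference

We combine (10) with ordinary cross fitting.

**Algorithm 1.** Split $2n$ observations into two halves.

1. Compute (10) on each half.
2. Evaluate $\psi$ at each observation, using the pair fitted on the other half.
3. Let $\hat\theta$ and $\hat\sigma$ be the mean and standard deviation of these $2n$ values. Report $\hat\theta\pm1.96\,\hat\sigma/\sqrt{2n}$.

Write $\psi^*=\psi(\eta^*)$ and $\sigma^2=\operatorname{Var}(\psi^*)$. For linear maps, this is the asymptotic variance in [6, Theorem 9].

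**Theorem 6 (Inference at Growing Depth).** *Under Assumptions 1–2,*
$$\mathbf E\big|\hat\theta-\mathbb E_{2n}\psi^*\big|\le CB\rho.$$
*Along any sequence of problems and laws with $\sigma>0$ and $B\sqrt n\,\rho/\sigma\to0$,*
$$\sqrt{2n}\,(\hat\theta-\theta)/\hat\sigma\ \xrightarrow{d}\ \mathcal N(0,1).$$

**Proof.** Condition on one half. On the other half, the average of $\psi(\hat\eta)-\psi^*$ has mean $\mathbb E\psi(\hat\eta)-\theta$ and variance at most $n^{-1}\mathbb E[\{\psi(\hat\eta)-\psi^*\}^2]$. Theorem 3 and Jensen's inequality give the first claim.

Next, $|\psi^*-\theta|\le CBM\le CBn\rho=o(\sigma\sqrt n)$. Lindeberg's condition therefore holds for $\psi^*$. The same bound gives $\mathbb E(\psi^*-\theta)^4/(n\sigma^4)\to0$, so the sample standard deviation of $\psi^*$ is $\sigma\{1+o_p(1)\}$.

That standard deviation differs from $\hat\sigma$ by at most the empirical root mean square of $\psi(\hat\eta)-\psi^*$. By Theorem 3, this is $O_p(B\sqrt n\,\rho)=o_p(\sigma)$. Slutsky's lemma completes the proof. $\square$

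For an $L$-smooth functional with a correctly specified class, bounded $B$, and $\sigma$ bounded below, the interval is thus asymptotically valid when $LM^2d=o(\sqrt n)$. For Markov data, $LMd=o(\sqrt n)$ suffices.

**Corollary 7 (Minimax Rate).** *Fix $B\ge3$, and let $2\le d\le n$ and $L\ge1$. Among $L$-smooth problems satisfying Assumption 1 with $\log|\mathcal H|\le d$, the largest risk is of order (2). The constants depend only on $B$.*

**Proof.** The lower bound is Theorem 5(i). For the upper bound, (11) with $g=w^*$ gives $\sigma\le CB\sqrt{M\Lambda}$. Take $\eta^\circ=\eta^*$ and $r^2=M\Lambda d/n$. Smoothness gives $\rho=Lr^2$. When $r\le1$, using $1/r$ in place of $L$ in the definition of $\rho$ gives $\rho\le2r$. Theorem 6 and clipping $\hat\theta$ to $[-2,2]$ now give (2). Using halves of size $\lfloor n/2\rfloor$ changes only the constant. $\square$
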